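# Conditioning on noise: the limit of the estimated $e$-score and its cost for doubly robust estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $e$-score is a reduction of the propensity score that adjusts only for the residual bias of an outcome regression. It is constant when the outcome regression is correct, which promises large gains in precision under empirical positivity violations. In that same case, however, the estimated residual bias is pure noise, and the estimated $e$-score is a regression on this noise. We ask what such a regression estimates, and answer for kernel estimators whose second bandwidth is small relative to the spread of its regressor. The estimated $e$-score converges to the posterior mean of the propensity score given one Gaussian observation. With constant outcome variance and smoothing on the rank scale, its weights retain more than one third of the design effect of inverse probability weighting, and this constant is sharp. The resulting doubly robust estimator is asymptotically normal but in general not asymptotically linear. With constant outcome variance and a kernel peaked at zero, its variance is strictly *above* the efficiency bound, while the plug-in variance estimator converges to a value strictly below it. The same limit governs the outcome-adaptive propensity score estimator when the covariate is a pure instrument.

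## 1 Introduction

Doubly robust estimators of causal effects weight outcome residuals by the inverse of the propensity score. They are imprecise when some treatment probabilities are small, even if the variables responsible are unrelated to the outcome. Collaborative double robustness (van der Laan and Gruber, 2010) shows that the weights need only adjust for the bias of the outcome regression. Díaz (2018) turned this principle into a procedure with two univariate regressions. The first regresses the outcome residuals on the propensity score. The second regresses the propensity score on the fitted values of the first, and its target is called the $e$-score. Related reductions are studied by Benkeser et al. (2020), van der Laan et al. (2023), Christgau and Hansen (2024), Yang and Evans (2025), and Clivio et al. (2026).

The $e$-score is most attractive when the outcome regression is correct. The first regression function is then zero, and the second conditions on a constant. The *estimate* of the first function, however, is small without being constant, and a conditional expectation does not change when the conditioning variable is rescaled. Consistency of the first regression therefore says little about the second.

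Existing theory does not cover this situation. Super-efficiency results for reduced propensity scores assume that the learned reduction approximates its population counterpart. Results on kernel regression with generated covariates assume that the first-step error is small relative to the second bandwidth (Mammen et al., 2012; Wu et al., 2026). Here the generated covariate consists entirely of first-step error.

Our first contribution is to identify the limit of the estimated $e$-score, and to give a sharp bound on how much it can stabilize the weights. Our second and main contribution is the asymptotic distribution of the resulting estimator of the counterfactual mean. This distribution depends on the first-stage kernel $K$, chiefly through
$$\kappa=K(0)\Big/\int K^2 .$$
The estimator restores $\kappa$ times the part of the inverse probability weights that the $e$-score removed, and it acquires an additional independent error. The usual kernels have $\kappa>1$, so a procedure designed to reduce variance increases it. This happens even in examples where the estimated $e$-score converges to the intended constant.

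The analysis draws on several earlier ideas. Estimating a propensity score is known to change the influence function (Hirano et al., 2003), and own-observation terms are known to bias kernel-based estimators with small bandwidths (Cattaneo and Jansson, 2018). In our problem these terms determine the first-order variance at ordinary bandwidths, whereas in regular problems the variance does not depend on the smoother (Newey, 1994). Strong approximation followed by Hermite expansion is a standard route to limit theorems for functionals of kernel estimators (Breuer and Major, 1983; Berzin et al., 2003). The difficulty here is that the functional is estimated from the same noise to which it is applied.

## 2 Notation and Inferential Problem

We observe $n$ independent copies of $O=(W,A,Y)\sim\mathbb P$, with covariates $W$, a binary treatment $A$, and an outcome $Y\in[0,1]$. Let $g(W)=\mathbb P(A=1\mid W)$, $\bar g=\mathbb P(A=1)$ and $m(W)=E(Y\mid A=1,W)$. The target is $\theta=E\{m(W)\}$, which equals the mean outcome under treatment if there are no unmeasured confounders. We write $\mathbb P_n$ for the empirical distribution, $\mathbb G_n=n^{1/2}(\mathbb P_n-\mathbb P)$, and $\|\cdot\|$ for the $L_2$ norm.

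Smoothing is carried out on a known scalar $T=T(W)\in[0,1]$ that determines the propensity score, and we also write $g(T)$ for $g(W)$. In Díaz (2018), $T$ is the propensity score itself, up to an affine map. Other choices are its population rank, or $W$ when $W$ is scalar. Let $f$ be the density of $T$, and let $\sigma^2(t)=E\{(Y-m)^2\mid A=1,T=t\}$. Functions of $t$ inside an expectation are evaluated at $T$.

### 2.1 Existing estimators and conditions

The augmented inverse probability weighted (AIPW) estimator is $\mathbb P_n\{\hat m+A(Y-\hat m)/g\}$. Under the conditions below it attains the efficiency bound (Hahn, 1998)
$$\sigma^2_{\rm eff}=E(\sigma^2/g)+\operatorname{Var}\{m(W)\}.$$
The $e$-score estimator replaces $g$ by the output of two kernel regressions:
$$\hat r(t)=\frac{\sum_i A_iK\{(T_i-t)/h\}\{Y_i-\hat m(W_i)\}}{\sum_i A_iK\{(T_i-t)/h\}},\qquad
\hat e(t)=\frac{\sum_i L[\{\hat r(T_i)-\hat r(t)\}/b]\,g(W_i)}{\sum_i L[\{\hat r(T_i)-\hat r(t)\}/b]}. \tag{1}$$
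All our results also hold when the responses $g(W_i)$ in $\hat e$ are replaced by $A_i$. We study the solution of the $e$-score estimating equation and its plug-in variance estimator,
$$\hat\theta_e=\mathbb P_n\Big\{\hat m+\frac A{\hat e}(Y-\hat m)\Big\},\qquad
\hat\sigma^2=\mathbb P_n\Big\{\hat m+\frac A{\hat e}(Y-\hat m)-\hat\theta_e\Big\}^2 .$$
The targeted minimum loss based estimator (TMLE) is treated in Section 4.2.

**C1 (Design).** The functions $f$, $g$ and $\sigma^2$ are Lipschitz and bounded away from zero on $[0,1]$, and $g$ is not constant.

**C2 (Kernels).** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$, and $K'$ has bounded variation. The bandwidth satisfies $h\asymp n^{-a}$ with $0<a<1/4$. The kernel $L$ is the standard normal density.

**C3 (Outcome regression).** The function $\hat m$ is nonrandom and takes values in $[0,1]$. It satisfies $\|\hat m-m\|=O(n^{-1/4})$ and
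$$E(m-\hat m\mid T=t)=(nh)^{-1/2}\mu(t)+n^{-1/2}\nu_n(t),$$
where $\mu$ is Lipschitz and $\nu_n$ converges uniformly to a continuous function $\nu$.

**C4 (Second bandwidth).** The bandwidth $b$ may depend on the data. The ratio $\beta=(nh)^{1/2}b$ tends to zero in probability, and $\beta\ge n^{-\epsilon_0}$ with probability tending to one. Here $\epsilon_0>0$ is a sufficiently small constant, determined by the quantities in C1–C3.

Condition C2 includes the usual rate $h\asymp n^{-1/5}$. A regression fitted on independent data enters C3 by conditioning. The leading case is $\hat m=m$, so that $\mu=\nu=0$. Both nuisance functions are then known exactly, and the population $e$-score equals $\bar g$.

The sample standard deviation of the $\hat r(T_i)$ is of exact order $(nh)^{-1/2}$ (Lemma 2 in the Supplementary Materials). Thus C4 says that $b$ is a slowly vanishing fraction of the standard deviation of the regressor being smoothed.

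## 3 The limit of the estimated $e$-score

The noise in $\hat r(t)$ is larger where treated units are scarce. Its magnitude therefore carries information about the propensity score.

**Definition 1 (Limiting $e$-score).** Let $Z$ be standard normal and independent of $O$. Define
$$s^2(t)=\frac{\sigma^2(t)\int K^2}{g(t)f(t)},\qquad X=\mu(T)+s(T)Z,\qquad e^*=E\{g(W)\mid X\}.$$

**Theorem 1 (Limit of $\hat e$).** *Assume C1–C4. For every bounded $V=V(O)$ and every continuous $\Phi$ on $(0,1]$,*
$$\mathbb P_n\{V\,\Phi(\hat e)\}\to E\{V\,\Phi(e^*)\}\quad\text{in probability.}$$
*If $\mu=0$, then $e^*$ is constant if and only if $E\{g(W)\mid s(T)\}$ is constant.*

All proofs are in the Supplementary Materials. Theorem 1 shows that the convergence $\hat e\to\bar g$, which Díaz (2018) uses in deriving an asymptotic distribution, does not follow from consistency of $\hat m$.

To measure how much variability survives, let $D=\bar g\,E(1/g)$ be the design effect of the inverse probability weights. It equals one plus their squared coefficient of variation among the treated. By Theorem 1, the empirical design effect of the weights $1/\hat e$ converges to $D^*=\bar g\,E(1/e^*)$. A constant score would give $D^*=1$.

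**Theorem 2 (One third of the design effect survives).** *Assume C1, with $T$ uniform, $\sigma^2$ constant and $\mu=0$. Then*
$$D^*\ \ge\ \frac{D(D+1)}{3D-1}\ >\ \frac D3 .$$
*For every $D_0>1$ there are such distributions along which $D\to D_0$ and $D^*\to D_0(D_0+1)/(3D_0-1)$. In particular, the constant $1/3$ cannot be increased.*

The variable $T$ is uniform whenever smoothing is done on the rank scale. On that scale, the design effect of the estimated $e$-score diverges whenever that of the propensity score does.

**Remark 1.** If $b$ is of larger order than $\max_i|\hat r(T_i)|$, the weights in the second regression are asymptotically equal, and $\hat e\to\bar g$. The second regression then ignores $\hat r$, whether or not it contains signal. Section 5 considers intermediate bandwidths.

## 4 Asymptotic distribution of the estimator

Let $\mu=0$. Expand the limiting weight in the Hermite polynomials $\mathrm{He}_j$, and define an effective weight $\omega$:
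$$\alpha_j(t)=\frac{E\{\mathrm{He}_j(Z)/e^*\mid T=t\}}{\sqrt{j!}},\qquad
\omega(t)=\frac{\kappa}{g(t)}+(1-\kappa)\,\alpha_0(t).$$
With $*$ denoting convolution and $\rho=K*K/\|K\|^2$, define for $j\ge1$
$$c_j=1+\int(\kappa^2K*K-2\kappa K)\rho^j+\frac{j}{\|K\|^2}\int(K-\kappa K*K)^2\rho^{j-1}. \tag{2}$$

**Theorem 3 (Asymptotic distribution).** *Assume C1–C4 with $\mu=0$, and let $\mathrm{IF}=A\,\omega(T)\{Y-m(W)\}+m(W)-\theta$. Then*
$$n^{1/2}(\hat\theta_e-\theta)=\mathbb G_n\mathrm{IF}+E\{(g\omega-1)\nu\}+\Xi_n+o_P(1),$$
*where $(\mathbb G_n\mathrm{IF},\Xi_n)$ converges in distribution to a pair of independent centered normal variables. The second has variance*
$$\tau^2=\sum_{j\ge1}c_j\,E(g\sigma^2\alpha_j^2),$$
*so the asymptotic variance of $\hat\theta_e$ is*
$$\sigma_e^2=E(g\sigma^2\omega^2)+\operatorname{Var}\{m(W)\}+\tau^2 .$$
*If $e^*$ is constant, then $\tau^2=0$. Otherwise $\tau^2>0$, and $\hat\theta_e$ is not asymptotically linear with any influence function.*

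The form of $\omega$ has an informal explanation. The second regression balances its regressor, so $\mathbb P_n(A\hat r/\hat e)\approx\mathbb P_n\hat r$. But $\mathbb P_n\hat r\approx\mathbb P_n\{A(Y-\hat m)/g\}$, which carries the full inverse probability weights. The estimator weights residuals rather than fitted values, and the regression of a treated unit's residual on its own fitted value has slope $\kappa$.

**Corollary 1 (Comparison with the efficiency bound).** *Under the conditions of Theorem 3, suppose $\sigma^2$ is constant. Then $\Delta=\sigma^2\{E(1/g)-E(1/e^*)\}$ is strictly positive, $\hat\sigma^2\to\sigma^2_{\rm eff}-\Delta$ in probability, and*
$$\sigma_e^2\ \ge\ \begin{cases}\sigma^2_{\rm eff}+2(\kappa-1)\Delta,&\kappa\ge1,\\[2pt] \sigma^2_{\rm eff}-(1-\kappa^2)\Delta,&\kappa\le1.\end{cases}$$
*If $e^*$ is constant, then $\sigma^2_e=\sigma^2_{\rm eff}+(\kappa^2-1)\Delta$.*

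Every kernel in C2 that attains its maximum at zero has $\int K^2<K(0)$, and hence $\kappa>1$. For all these kernels, $\hat\theta_e$ is strictly less precise than AIPW, although its plug-in standard error is smaller. A kernel with a dip at zero can have $\kappa<1$. Even then, in the setting of Theorem 2, more than one third of the term $E(\sigma^2/g)$ remains in the variance.

### 4.1 Loss of rate double robustness

When $g$ is known, AIPW is $n^{1/2}$-consistent however slowly $\hat m$ converges. The $e$-score estimator loses this property unless $\kappa=1$.

**Theorem 4 (First-order drift).** *Under C1–C4,*
$$(nh)^{1/2}(\hat\theta_e-\theta)\to(1-\kappa)\,E\left[\frac{\operatorname{Cov}\{g(T),\mu(T)\mid X\}}{e^*}\right]\quad\text{in probability.}$$
*The limit is nonzero whenever $\kappa\ne1$ and $\mu$ is a strictly monotone function of $g$.*

For example, with $h=n^{-1/5}$, an error of order $n^{-2/5}$ in $\hat m$ can produce an error of the same order in $\hat\theta_e$, even though the propensity score is known.

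### 4.2 Related estimators

The $e$-TMLE of Díaz (2018) fits a logistic regression of $Y$ on $1/\hat e$ among the treated, with offset $\operatorname{logit}\hat m$ and no intercept. It then averages the fitted values over the whole sample.

**Corollary 2 ($e$-TMLE).** *Assume C1–C4 and $0<\hat m<1$, and let $v=m(1-m)$. Then*
$$\hat\theta_{e\text{-tmle}}-\mathbb P_n\hat m=\left\{\frac{E(v/e^*)}{E(gv/e^{*2})}+o_P(1)\right\}(\hat\theta_e-\mathbb P_n\hat m).$$
*If $E(v\mid T)$ is constant, the ratio equals one, and Theorems 3 and 4 hold for the $e$-TMLE.*

Both $\sigma^2$ and $E(v\mid T)$ are constant in Díaz's motivating example, where treatment and outcome depend on independent sets of covariates.

The collaborative one-step estimator of Benkeser et al. (2020) is $\mathbb P_n\{\tilde m+A(Y-\tilde m)/\tilde g\}$, where $\tilde m$ estimates $m$ and $\tilde g$ is a regression of $A$ on $\tilde m(W)$. It uses no knowledge of $g$ or $m$.

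**Corollary 3 (Outcome-adaptive propensity score).** *Assume C1, C2 and C4, with $W=T$ and $m$ constant. Let $\tilde m$ and $\tilde g$ be kernel regressions on the full sample, computed with $(K,h)$ and $(L,b)$ respectively. Then the collaborative one-step estimator has the expansion of Theorem 3 with $\nu=0$.*

Here the covariate is a pure instrument, which is the situation that estimator is designed to exploit. Yet with constant outcome variance and a kernel peaked at zero, this implementation is strictly less efficient than AIPW. The regularity conditions of its super-efficiency theorem therefore fail in this case.

## 5 Illustrative Example

Let $g(W)$ have density proportional to $1/g$ on $[0.01,0.9]$, and let $T$ be affine in $g$. Take $m$ and $\sigma^2$ constant, and $\hat m=m$. Then $s$ is constant, so $e^*=\bar g$: the estimated $e$-score converges to exactly the intended constant. Nevertheless, Corollary 1 gives
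$$\frac{\sigma_e^2}{\sigma^2}=\frac1{\bar g}+\kappa^2\Big\{E\Big(\frac1g\Big)-\frac1{\bar g}\Big\}.$$
The excess variance due to unequal weights is multiplied by $\kappa^2$. The table evaluates these limits, together with the asymptotic coverage of nominal 95% Wald intervals based on the plug-in variance.

| Weights | $\kappa$ | Plug-in variance$/\sigma^2$ | True variance$/\sigma^2$ | Coverage |
|---|---|---|---|---|
| Population $e$-score | – | 5.06 | 5.06 | 95% |
| Propensity score (AIPW) | – | 21.98 | 21.98 | 95% |
| $\hat e$, Epanechnikov $K$ | 5/4 | 5.06 | 31.49 | 57% |
| $\hat e$, biweight $K$ | 21/16 | 5.06 | 34.20 | 55% |
| $\hat e$, triangular $K$ | 3/2 | 5.06 | 43.13 | 50% |

The loss does not require a vanishing relative bandwidth.

**Proposition 1.** *In this example, replace C4 by $\beta\to\beta_0\in(0,\infty)$ in probability, and let $\kappa_0=\kappa s^2/(s^2+\beta_0^2)$. Then $n^{1/2}(\hat\theta_e-\theta)$ is asymptotically centered normal, with variance at least*
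$$\sigma^2\big[1/\bar g+\kappa_0^2\{E(1/g)-1/\bar g\}\big].$$

With the Epanechnikov kernel, this exceeds the efficiency bound whenever $b$ is a fixed fraction, smaller than one half, of the standard deviation of $\hat r$.

## 6 Discussion

The dispersion of estimated weights can be a misleading guide to precision when the weights are learned from the outcomes. In Section 5 the weights converge to a constant, but their vanishing fluctuations are correlated with the residuals and change the first-order variance. Theorems 3 and 4 also show that the choice of kernel does not resolve the problem. Removing the drift requires $\kappa=1$, and in that case the estimator behaves as AIPW plus independent noise.

Our results have several limitations. The first bandwidth is deterministic, and the constant $\epsilon_0$ produced by the proof is small, so cross-validated bandwidths are not covered. Apart from Corollary 3, the outcome regression is not fitted on the estimation sample. Learners that can return an exactly constant $\hat r$, such as the lasso, need a different analysis. We have also not studied the second estimator of Díaz (2018), which solves an additional score equation.

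## A Supplementary Materials

Throughout, $C$ denotes constants that do not depend on $n$, and "w.h.p." means with probability tending to one.

### A.1 Preliminary lemmas

Put $\gamma=(gf)^{1/2}\sigma$ and $\mu_n=\mu+h^{1/2}\nu_n$. For a standard Brownian motion $B$, define
$$S_n(t)=n^{1/2}\mathbb P_n[A(Y-\hat m)1\{T\le t\}],\qquad M(t)=\int_0^t\gamma\,dB+h^{-1/2}\int_0^tgf\mu_n .$$
Both are extended by constants outside $[0,1]$. We use the maximal inequality $E\sup_t|\mathbb G_n(V1\{T\le t\})|\le C\|V\|$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

**Lemma 1 (Coupling).** *Under C1–C3, the sample can be constructed together with a Brownian motion $B$, independent of $(W_i,A_i)_{i\le n}$, so that $\sup_t|S_n-M|=O_P(n^{-1/4}\log n)$. The same $B$ serves for every $\hat m$ satisfying C3.*

*Proof.* The maximal inequality with $V=A(m-\hat m)$ reduces the claim to the case $\hat m=m$. We follow Bhattacharya (1974). Condition on all $(W_i,A_i)$ and order the sample by $T_i$. The variables $\xi_i=A_i\{Y_i-m(W_i)\}$ are then independent, centered and bounded, with variances $v_i$, say.

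Skorokhod's embedding (Hall and Heyde, 1980, Theorem A.1) represents their partial sums as a Brownian motion $B_0$ evaluated at stopping times. The increments of these times have conditional means $v_i$ and bounded second moments. The conditional law of $B_0$ does not depend on $(W_i,A_i)_{i\le n}$, which gives the independence.

We have $E(v_i\mid T_i)=g(T_i)\sigma^2(T_i)$. By Doob's inequality and the maximal inequality, the stopping time corresponding to $t$ is $n\int_0^t\gamma^2+O_P(n^{1/2})$, uniformly in $t$. Define $B$ by $\int_0^t\gamma\,dB=n^{-1/2}B_0(n\int_0^t\gamma^2)$. Lévy's modulus of continuity gives the bound. ∎

Divide $[0,1]$ into blocks $I_l=[lh,(l+1)h]\cap[0,1]$. For a Lipschitz function $y$, let $|y|_l=\sup_{I_l}|y|+h\operatorname{Lip}_{I_l}(y)$. For a càdlàg function $U$, let $\operatorname{osc}_lU$ be its oscillation on $[(l-1)h,(l+2)h]$. Integrals $\int y\,dU$ are defined pathwise, by integration by parts. Since $K'$ has bounded variation,
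$$\Big|\int_{I_l}y\,dU\Big|\le|y|_l\operatorname{osc}_lU,\qquad \Big|\int K\{(u-\cdot)/h\}\,dU(u)\Big|_l\le C\operatorname{osc}_lU. \tag{3}$$

For $\eta>0$, consider the Hilbert space of functions on $\mathbb R$ with norm
$$\|\phi\|_\eta^2=\sum_{j=0}^3\int\phi^{(j)}(x)^2e^{-\eta x^2}dx,$$
and denote the dual norm by $\|\cdot\|_*$. Sobolev's inequality on unit intervals gives $|\phi^{(j)}(x)|\le Ce^{\eta x^2}\|\phi\|_\eta$ for $j\le2$. Hence, if $\|\phi\|_\eta\le1$ and $|y|_l,|z|_l\le x$,
$$|\phi(y)|_l\le C(1+x)e^{\eta x^2},\qquad|\phi(y)-\phi(z)|_l\le C(1+x)e^{\eta x^2}|y-z|_l. \tag{4}$$

Let $X_n=(nh)^{1/2}\hat r$. Its Gaussian counterpart is
$$\tilde X(t)=\frac{\int K\{(u-t)/h\}\,dM(u)}{h^{1/2}d(t)},\qquad d(t)=\frac1h\int_0^1K\{(u-t)/h\}\,g(u)f(u)\,du .$$
For bounded $V=V(O)$, define the linear functionals
$$\begin{aligned}
F_n^V\phi&=\mathbb P_n\{V\phi(X_n)\},& H_n\phi&=h^{1/2}\!\int\phi(X_n)\,dS_n,\\
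\tilde F^V\phi&=\int\phi(\tilde X)\,E(V\mid T=t)f\,dt,& \tilde H\phi&=h^{1/2}\!\int\phi(\tilde X)\,dM,\\
F^V\phi&=E\{V\phi(X)\},& H\phi&=E\{g(\mu+\kappa sZ)\phi(X)\}.
\end{aligned}$$

**Lemma 2 (Linear functionals).** *Under C1–C3, for all sufficiently small $\eta$,*
$$\|F^V_n-\tilde F^V\|_*+\|H_n-\tilde H\|_*=o_P(h^{1/2}),\qquad\|F^V_n-F^V\|_*+\|H_n-H\|_*=O_P(h^{1/2}).$$

*Proof.* Let $\Omega_l=1+h^{-1/2}\operatorname{osc}_lM$. These variables are uniformly sub-Gaussian, so $\max_l\Omega_l^2\le C\log n$ w.h.p. The function $d$ is bounded away from zero. By (3), $|d|_l\le C$ and $|\tilde X|_l\le C\Omega_l$.

*Coupling error.* Put $\delta=n^{-1/4}h^{-1}\log n$, which tends to zero at a polynomial rate. Lemma 1 gives $\sup|S_n-M|=O_P(h\delta)$. The function $X_n$ is obtained from $\tilde X$ by replacing $M$ with $S_n$ and $d$ with $\hat d=h^{-1}\mathbb P_n[AK\{(T-\cdot)/h\}]$. By (3) and the maximal inequality, $\max_l|\hat d-d|_l=O_P(n^{-1/2}h^{-1})$. Therefore $\max_l|X_n-\tilde X|_l=O_P(h^{1/2}\delta)$.

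Now write
$$H_n\phi-\tilde H\phi=h^{1/2}\int\phi(X_n)\,d(S_n-M)+h^{1/2}\int\{\phi(X_n)-\phi(\tilde X)\}\,dM .$$
Summing (3) and (4) over the $O(1/h)$ blocks bounds this by $O_P(n^{C\eta}h^{1/2}\delta\log n)$, uniformly over $\|\phi\|_\eta\le1$. The same bound holds for $F^V_n-\tilde F^V$, whose integrators differ uniformly by $O_P(n^{-1/2})$. For small $\eta$ the bound is $o_P(h^{1/2})$.

*Fluctuations.* The contribution of block $l$ to $\tilde F^V$ or $\tilde H$ has dual norm at most $Ch\,\Omega_l^2e^{C\eta\Omega_l^2}$. For small $\eta$, its second moment is $O(h^2)$. The contributions form a 2-dependent sequence in a Hilbert space. Hence $\|\tilde F^V-E\tilde F^V\|_*$ and $\|\tilde H-E\tilde H\|_*$ are $O_P(h^{1/2})$.

*Means.* The variable $\tilde X(t)$ is normal. Its mean $\bar\mu(t)$ is a weighted average of $\mu_n$ over $[t-h,t+h]\cap[0,1]$. Its variance is bounded, and equals $s^2(t)+O(h)$ on $[h,1-h]$.

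In $\tilde H$, replace the integrator $M$ by its symmetric moving average, and apply Gaussian integration by parts. Then let the averaging window shrink to zero, which is justified by (3), (4) and dominated convergence. The covariance of $\tilde X(t)$ with the derivative of the moving average at $t$ tends to $h^{-1/2}K(0)\gamma^2(t)/d(t)$. Thus
$$E\tilde H\phi=\int_0^1\Big\{gf\mu_n\,E\phi(\tilde X)+\frac{K(0)\gamma^2}{d}\,E\phi'(\tilde X)\Big\}dt .$$
On $[h,1-h]$ we have $K(0)\gamma^2/d=\kappa gfs^2+O(h)$. A second Gaussian integration by parts gives, uniformly over $\|\phi\|_\eta\le1$,
$$\begin{aligned}E\tilde F^V\phi&=E\{V\phi(\bar\mu+sZ)\}+O(h),\\ E\tilde H\phi&=E\{g(\mu_n+\kappa sZ)\,\phi(\bar\mu+sZ)\}+O(h).\end{aligned} \tag{5}$$
Both $\mu_n$ and $\bar\mu$ equal $\mu+O(h^{1/2})$ uniformly, which completes the proof. ∎

We write $F_n,\tilde F,F$ when $V=1$. We write $G_n,\tilde G,G$ when $V$ is the response of the second regression, either $g(W)$ or $A$. With $L_\beta=\beta^{-1}L(\cdot/\beta)$, let
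$$\hat p(x)=F_nL_\beta(x-\cdot),\qquad\hat q(x)=G_nL_\beta(x-\cdot),\qquad\hat\psi=\hat p/\hat q .$$
Then
$$1/\hat e=\hat\psi(X_n),\qquad (nh)^{1/2}(\hat\theta_e-\mathbb P_n\hat m)=H_n\hat\psi. \tag{6}$$

Define $p_\beta,q_\beta,\psi_\beta$ in the same way from $F$ and $G$. The functions $p_\beta$ and $q_\beta$ are mixtures of the $N\{\mu(t),s^2(t)+\beta^2\}$ densities, with weights $f$ and $gf$. This also defines them at $\beta=0$, where we omit the subscript. Note that $\psi(X)=1/e^*$.

For bounded $\beta$, the mixture form gives the following bounds uniformly. The functions $p_\beta,q_\beta$ and their derivatives are bounded, and $q_\beta(x)\ge C^{-1}e^{-Cx^2}$. Both $\psi_\beta$ and $R_\beta=q/q_\beta$ have $j$th derivatives bounded by $C(1+|x|)^j$ for $0\le j\le3$. By dominated convergence, $\psi_\beta$ and $R_\beta$ are continuous in $\beta\ge0$ in every norm $\|\cdot\|_\eta$.

**Lemma 3 (Second regression).** *Assume C1–C3, and fix $\eta$ as in Lemma 2. If $\epsilon_0$ is small enough and $n^{-\epsilon_0}\le\beta\le C$ w.h.p., then $\max_i1/\hat e(T_i)\le C$ w.h.p. and $\|\hat\psi-\psi_\beta\|_{\eta/4}=o_P(1)$.*

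*Proof.* We first show that, w.h.p.,
$$1\le\hat\psi(x)\le C\exp(n^{-1/8}|x|)\quad\text{for all }x. \tag{7}$$
This is immediate when the responses are $g(W_i)$. When they are $A_i$, divide $[0,1]$ into equal intervals of length about $n^{-1/2}$. By Bernstein's inequality, w.h.p. each interval has a treated fraction of at least $\min g/2$. On each interval $X_n$ varies by at most $n^{-1/4}$ w.h.p. So for $\epsilon_0\le1/16$, $\log L_\beta(x-X_n)$ varies by at most $n^{-1/8}(|x|+\sup|X_n|)$. Since $\sup|X_n|^2\le C\log n$ w.h.p., both (7) and the first claim follow.

For $j\le3$ we have $\|L_\beta^{(j)}(x-\cdot)\|_\eta\le C\beta^{-13/2}$. If $\epsilon_0\le a/26$, Lemma 2 shows that $\hat p-p_\beta$, $\hat q-q_\beta$ and their first three derivatives are uniformly $O_P(h^{1/4})$. Let $x_n^2=\epsilon\log(1/h)$, with $\epsilon>0$ so small that $q_\beta\ge C^{-1}h^{1/24}$ on $[-x_n,x_n]$. On this interval the quotient rule gives, uniformly,
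$$\hat\psi^{(j)}-\psi_\beta^{(j)}=O_P(h^{1/4-5/24})=o_P(1),\qquad j\le3 .$$

Outside this interval, use $|L_\beta^{(j)}(y)|\le C\beta^{-2j}(1+|y|)^jL_\beta(y)$. This implies
$$|\hat\psi^{(j)}(x)|\le C\beta^{-2j}(1+|x|+\sup|X_n|)^j\,\hat\psi(x).$$
By (7), the region $|x|>x_n$ contributes at most $C\beta^{-12}(\log n)^3h^{\eta\epsilon/8}$ to $\|\hat\psi-\psi_\beta\|^2_{\eta/4}$, w.h.p. This tends to zero if $\epsilon_0<a\eta\epsilon/96$. ∎

### A.2 Theorem 1

Lemma 3 and C4 give $\|\hat\psi-\psi\|_{\eta/4}=o_P(1)$. By Sobolev's inequality and Lemma 2,
$$\mathbb P_n|\hat\psi(X_n)-\psi(X_n)|\le C\|\hat\psi-\psi\|_{\eta/4}\,F_n(e^{\eta x^2/4})=o_P(1).$$
The weights are bounded w.h.p. So for every integer $k\ge0$,
$$\mathbb P_n(V\hat e^{-k})=F_n^V(\psi^k)+o_P(1)\to E\{V(e^*)^{-k}\}.$$
Weierstrass approximation extends this to continuous $\Phi$.

Now let $\mu=0$. The score $e^*$ is constant if and only if
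$$E\{(g-\bar g)e^{iuX}\}=E\{(g-\bar g)e^{-u^2s^2/2}\}$$
vanishes for all $u$. By uniqueness of Laplace transforms, this is equivalent to $E(g\mid s)=\bar g$. ∎

### A.3 Theorem 2

Work under the law of $(T,Z)$ given $A=1$, and put $U=\bar g/g$. Under this law $EU=1$ and $EU^2=D$. Moreover $E(U\mid X)=\bar g/e^*$, which has second moment $D^*$.

The variable $UZ^2$ is a constant multiple of $X^2$. It has variance $3D-1$, and its covariance with $U$ is $D-1$. By the Cauchy–Schwarz inequality,
$$D^*-1=\operatorname{Var}\{E(U\mid X)\}\ge\frac{(D-1)^2}{3D-1}.$$
This is the stated bound. It is an instance of the linear Bayes bound of credibility theory (Bühlmann, 1967). Equality holds when $1/e^*$ is affine in $X^2$.

For sharpness, return to the unconditional law. The quantities $D$ and $D^*$ are unchanged when $g$ is rescaled, and they make sense for any positive variable with $E(g)$ and $E(1/g)$ finite. Let $\Gamma$ have the standard gamma distribution with shape $k=D_0/(D_0-1)$. Then $E(\Gamma)E(1/\Gamma)=D_0$, and
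$$E(\Gamma\mid Z/\sqrt\Gamma=x)=\frac{2k+1}{2+x^2},$$
so equality holds for $\Gamma$.

Finally, let $g$ have the law of $\Gamma/J$ given $1/J\le\Gamma\le J$. Its quantile function is Lipschitz and positive, so C1 holds. As $J\to\infty$, $D\to D_0$. For $D^*$, undo the rescaling and write $E(1/e^*)=\int p^2/q$. By Cauchy–Schwarz, for large $J$ the integrand is at most $2E\{\Gamma^{-1/2}L(x\sqrt\Gamma)\}$, which is integrable. Dominated convergence completes the proof. ∎

### A.4 Theorem 3

We write $x$ for the identity function. Since $\mu=0$, the functions $q$ and $\psi_\beta$ are even, and $H\phi=\kappa G(x\phi)$.

*Step 1: linearization.* We have the exact identity
$$q_\beta(\hat\psi-\psi_\beta)=(\hat p-p_\beta)-\hat\psi(\hat q-q_\beta).$$
Multiply it by $xR_\beta$ and integrate. Since $\int xq\psi_\beta=0$, Fubini's theorem gives
$$G(x\hat\psi)=(F_n-F)\{L_\beta*(xR_\beta)\}-(G_n-G)\{L_\beta*(xR_\beta\hat\psi)\}. \tag{8}$$

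When $2\eta\beta^2\le1$, Jensen's inequality gives $\|L_\beta*\phi\|_\eta\le\|\phi\|_{\eta/2}$. Also $\|xR_\beta\phi\|_{\eta/2}\le C\|\phi\|_{\eta/4}$. By Lemma 3 and dominated convergence, the two test functions in (8) therefore converge in $\|\cdot\|_\eta$, in probability, to $x$ and $x\psi$. As $F(x)=G(x\psi)=0$, Lemma 2 yields
$$G(x\hat\psi)=F_n(x)-G_n(x\psi)+o_P(h^{1/2}). \tag{9}$$
In the same way, $(H_n-H)\hat\psi=H_n\psi+o_P(h^{1/2})$. Combining these with (6) and Lemma 2,
$$n^{1/2}(\hat\theta_e-\mathbb P_n\hat m)=\Lambda_n+o_P(1),\qquad\Lambda_n=h^{-1/2}\{\tilde H\psi+\kappa\tilde F(x)-\kappa\tilde G(x\psi)\}.$$

*Step 2: the mean.* Both $h^{-1/2}\mu_n$ and $h^{-1/2}\bar\mu$ converge uniformly to $\nu$. By (5),
$$E\Lambda_n=h^{-1/2}E\{\kappa\bar\mu+g(\mu_n-\kappa\bar\mu)\psi(\bar\mu+sZ)\}+O(h^{1/2})\to E(g\omega\nu).$$
In addition, C3 gives $n^{1/2}(\mathbb P_n\hat m-\theta)=\mathbb G_nm-E\nu+o_P(1)$.

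*Step 3: freezing the coefficients.* Let $B_h(u)=h^{-1/2}B(hu)$ and $\lambda=K(0)/\|K\|$. Define
$$Z_u=\|K\|^{-1}\int K(v-u)\,dB_h(v),\qquad dN_u=dB_h(u)-\lambda Z_u\,du .$$
The process $Z_u$ is stationary and standard Gaussian, with correlation function $\rho$.

Consider an interior block, $1\le l\le1/h-2$, and let $t_l=lh$. In its contribution to $\Lambda_n$, replace $dM$ by $\gamma(t_l)\,dB$, replace $d$ by $(gf)(t_l)$, and replace $f,g$ by their values at $t_l$. Then $\tilde X(hu)$ becomes $s(t_l)Z_u$.

The change in $M$ has oscillation $O(h)$ in every $L_k$ norm, and the other changes are $O(h)$ in $|\cdot|_l$. By (3) and the polynomial bounds on the derivatives of $\psi$, the block's contribution changes by $O(h)$ in $L_2$. By 2-dependence, the sum of these changes has variance $O(h)$. The boundary blocks contribute $O(h^{1/2})$ in $L_2$.

Using $\kappa gfs=\lambda\gamma$, we conclude that $\Lambda_n-E\Lambda_n$ equals, up to $o_P(1)$, the centered version of
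$$h^{1/2}\sum_l\gamma(t_l)\int_l^{l+1}\Big[\psi\{s(t_l)Z_u\}\,dN_u+\frac{\lambda Z_u}{g(t_l)}\,du\Big].$$

Write $\psi\{s(t)z\}=\alpha_0(t)+\chi_t(z)$, where $\chi_t$ is even and $E\chi_t(Z)=0$. The terms not involving $\chi$ form a Wiener integral with respect to $B$. Since $\lambda/\|K\|=\kappa$, its integrand converges boundedly on $(0,1)$ to $\gamma\{\alpha_0+\kappa(1/g-\alpha_0)\}=\gamma\omega$. The function $\omega$ is Lipschitz, so Lemma 1 gives
$$\int_0^1\gamma\omega\,dB=\mathbb G_n\{A\omega(Y-m)\}+o_P(1).$$
This proves the expansion, with
$$\Xi_n=h^{1/2}\sum_l\gamma(t_l)J_l(\chi_{t_l}),\qquad J_l(\chi)=\int_l^{l+1}\chi(Z_u)\,dN_u,$$
once we verify in the next step that $J_l(\chi)$ is centered.

*Step 4: covariances.* Fix $\chi=\chi_t$, and let $\dot N_u=(N_{u+\epsilon}-N_{u-\epsilon})/(2\epsilon)$. By (3), $J_l(\chi)$ is the $L_2$ limit of $\int_l^{l+1}\chi(Z_u)\dot N_u\,du$ as $\epsilon\to0$. In this limit,
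$$\operatorname{Cov}(Z_u,\dot N_0)\to\ell(u)=\frac{(K-\kappa K*K)(u)}{\|K\|}\quad\text{uniformly},$$
and the measures $\operatorname{Cov}(\dot N_u,\dot N_0)\,du$ converge weakly to $\delta_0+(\kappa^2K*K-2\kappa K)\,du$, where $\delta_0$ is the point mass at zero.

By the definition of $\kappa$, $\ell(0)=0$. Gaussian integration by parts and $E\chi(Z)=0$ then show that $J_l(\chi)$ is centered and uncorrelated with every Wiener integral. Integrating by parts twice gives, uniformly in $u$,
$$E\{\chi(Z_0)\chi(Z_u)\dot N_0\dot N_u\}=\operatorname{Cov}(\dot N_0,\dot N_u)\,E\{\chi(Z_0)\chi(Z_u)\}+\ell(u)^2E\{\chi'(Z_0)\chi'(Z_u)\}+o(1).$$
The left side vanishes for $|u|>3$. By Mehler's formula, the two expectations on the right equal $\sum_{j\ge1}\alpha_j^2\rho(u)^j$ and $\sum_{j\ge1}j\alpha_j^2\rho(u)^{j-1}$. Integrating over $u$ gives
$$\sum_{l\in\mathbb Z}E\{J_0(\chi_t)J_l(\chi_t)\}=\sum_{j\ge1}c_j\alpha_j(t)^2 .$$
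The map $t\mapsto J_0(\chi_t)$ is continuous in $L_2$. Hence $\operatorname{Var}\Xi_n\to\int\gamma^2\sum_jc_j\alpha_j^2=\tau^2$.

*Step 5: normality.* The pair $(\int\gamma\omega\,dB,\Xi_n)$ is $h^{1/2}$ times a sum of $O(1/h)$ centered, 2-dependent terms with bounded fourth moments. By the central limit theorem for such arrays (Orey, 1958), it is asymptotically jointly normal. Its two components are uncorrelated by Step 4. Finally, $\mathbb G_nm$ is independent of $B$. This proves the joint convergence.

*Step 6: positivity.* Let $\widehat K$ be the characteristic function of $K$. The function $\rho^j$ is the characteristic function of a sum $\zeta_j$ of $j$ independent variables with density proportional to $\widehat K^2$. The first two terms of (2) add up to $E\{1-\kappa\widehat K(\zeta_j)\}^2$, and the last term is nonnegative. Since $\widehat K$ is analytic and nonconstant,
$$c_j\ge E\{1-\kappa\widehat K(\zeta_j)\}^2>0. \tag{10}$$
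Thus $\tau^2=0$ exactly when $\alpha_j=0$ for all $j\ge1$, that is, when $e^*$ is constant.

*Step 7: failure of asymptotic linearity.* Suppose $n^{1/2}(\hat\theta_e-\theta)=\mathbb G_n\phi+o_P(1)$ for some $\phi\in L_2(\mathbb P)$. Then the constant term in the expansion is zero, and $\Xi_n(B)=\mathbb G_n(\phi-\mathrm{IF})+o_P(1)$ for every coupling as in Lemma 1.

Take two independent samples of size $n$, coupled with independent Brownian motions $B_1$ and $B_2$. Then $B=(B_1+B_2)/\sqrt2$ is such a coupling for the pooled sample. Hence
$$\Xi_{2n}(B)-\{\Xi_n(B_1)+\Xi_n(B_2)\}/\sqrt2\to0$$
in probability. Fourth moments are bounded, so the convergence holds in $L_2$, and the covariance of the two terms tends to $\tau^2$.

On the other hand, conditioning on $B_1$ or $B_2$ multiplies the norm of an element of the $j$th Wiener chaos of $B$ by $2^{-j/2}$. By Step 4, $\Xi_{2n}(B)$ has no component of order $j\le1$. The same covariance is therefore at most $\tau^2/\sqrt2+o(1)$. This forces $\tau^2=0$. ∎

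### A.5 Theorem 4

By (6) and Lemmas 2 and 3, $(nh)^{1/2}(\hat\theta_e-\theta)\to H\psi-E\mu$ in probability. We have $sZ=X-\mu$ and $E\{gX\psi(X)\}=EX=E\mu$. The limit is therefore $(1-\kappa)E\{(g/e^*-1)\mu\}$, and conditioning on $X$ gives the stated form.

The conditional density of $T$ given $X$ is positive on $[0,1]$, so $g(T)$ is conditionally nondegenerate. Its conditional covariance with a strictly monotone function of itself is thus nonzero and has a fixed sign. ∎

### A.6 Corollaries 1–3

*Corollary 1.* Since $E(g/e^{*2})=E(1/e^*)$,
$$\frac\Delta{\sigma^2}=E\Big\{g\Big(\frac1g-\frac1{e^*}\Big)^2\Big\}=E\Big[g\Big\{\Big(\frac1g-\alpha_0\Big)^2+\sum_{j\ge1}\alpha_j^2\Big\}\Big].$$
This is positive because $g(T)$ is nondegenerate given $X$.

In $\hat\sigma^2$, replace $\hat m$ by $m$ and $\hat\theta_e$ by $\theta$, at a cost of $o_P(1)$. Expanding the square and applying Theorem 1 gives the limit $\sigma^2E(1/e^*)+\operatorname{Var}\{m(W)\}=\sigma^2_{\rm eff}-\Delta$.

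Next, substituting $\omega=1/g+(\kappa-1)(1/g-\alpha_0)$ gives
$$\sigma_e^2=\sigma^2_{\rm eff}+2(\kappa-1)\Delta+\sigma^2E\Big[g\Big\{(\kappa-1)^2\Big(\frac1g-\alpha_0\Big)^2+\sum_{j\ge1}c_j\alpha_j^2\Big\}\Big].$$
The last term is nonnegative, and it equals $(\kappa-1)^2\Delta$ if $e^*$ is constant. If $\kappa\le1$, then (10) and $|\widehat K|\le1$ give $c_j\ge(1-\kappa)^2$. The last term is then at least $(\kappa-1)^2\Delta$. ∎

*Corollary 2.* Let $m_u=\operatorname{expit}(\operatorname{logit}\hat m+u/\hat e)$. The score $\mathbb P_n\{A(Y-m_u)/\hat e\}$ is decreasing in $u$, and its second derivative is bounded w.h.p. At $u=0$ it equals $\hat\theta_e-\mathbb P_n\hat m=o_P(1)$. By Theorem 1, its derivative there tends to $-E(gv/e^{*2})$. This limit is negative because $E(v\mid T)\ge\sigma^2(T)$.

The root of the score is therefore $\hat u=(\hat\theta_e-\mathbb P_n\hat m)/\{E(gv/e^{*2})+o_P(1)\}$. A Taylor expansion and Theorem 1 give $\mathbb P_n(m_{\hat u}-\hat m)=\hat u\{E(v/e^*)+o_P(1)\}$. The last claim follows from $E(g/e^{*2})=E(1/e^*)$. ∎

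*Corollary 3.* Take $\hat m=m$ and responses $A_i$ in (1). Since $m$ is constant, $\tilde m=m+\hat r$ and $\tilde g=\hat e$. The estimator thus differs from $\hat\theta_e$ by
$$\mathbb P_n\{\hat r(1-A/\hat e)\}=(nh)^{-1/2}\{F_n(x)-G_n(x\hat\psi)\}.$$
Lemmas 2 and 3 give $G_n(x\hat\psi)=G(x\hat\psi)+G_n(x\psi)+o_P(h^{1/2})$. By (9), the difference is $o_P(n^{-1/2})$. ∎

### A.7 Proposition 1

Here $\psi_\beta=1/\bar g$ for every $\beta$. Choose $\eta$ in Lemma 2 with $2\eta\beta_0^2<1$, and let $y=L_{\beta_0}*(xR_{\beta_0})$, an odd function. Applying (8) as in Step 1 of Section A.4,
$$n^{1/2}(\hat\theta_e-\theta)=h^{-1/2}\big[\tilde H(1)/\bar g+\kappa\{\tilde Fy-\tilde Gy/\bar g\}\big]+o_P(1).$$

The function $R_{\beta_0}$ is the ratio of the $N(0,s^2)$ density to the $N(0,s^2+\beta_0^2)$ density. Gaussian integration by parts therefore gives $Ey'(sZ)=s^2/(s^2+\beta_0^2)$. Hence $\kappa y=\kappa_0x+\tilde y$, where $\tilde y(sZ)$ is orthogonal to $1$ and $Z$.

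The mean of the leading term above tends to zero by (5). Freeze the coefficients as in Step 3. The terms without $\tilde y$ form a Wiener integral whose integrand tends to $\gamma\{1/\bar g+\kappa_0(1/g-1/\bar g)\}$, and its limiting variance is the stated bound. The terms with $\tilde y$ form a centered 2-dependent sum that is uncorrelated with every Wiener integral, and its variance converges as a Riemann sum. Step 5 now gives the result. ∎
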